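# From 1/γ to log(1/γ) Rounds: Dynamic Allocation in Rejection-Sampling EM for Separable Log-Linear Reasoners

Claude

*Autonomous unpublished manuscript*

## Abstract

Rejection sampling fine-tuning is an expectation-maximization (EM) algorithm for chain-of-thought reasoning. Yao et al. (2025) proposed to accelerate it by allocating rollouts across prompts so as to minimize gradient variance. We ask how much dynamic allocation can gain over a whole training run, and where the gain comes from. We study sequence-level log-linear policies on $m$ prompts whose accepted and rejected responses are linearly separable with margin $\gamma$. The M-step is solved accurately, and training starts from one accepted response per prompt.

With equal prompt weights, constant error takes $\Theta(1/\gamma)$ rounds in the worst case, whether the E-step uses one rollout per prompt or is exact. Reducing variance therefore cannot improve this rate. Changing the weights can improve it exponentially. Our main theorem shows that multiplicative weights, combined with an archive of accepted responses, reach expected error $\epsilon$ on every prompt in $O(m^3\log(e/\gamma)/\epsilon)$ rounds, in any dimension. Each round uses $O(m^2\kappa/\epsilon)$ rollouts per prompt, where $\kappa\le1/\gamma$ is a moment ratio of the separating score. We also show that every algorithm returning a policy in the class needs $\Omega(m\kappa)$ verifier calls in the worst case, and that exact on-policy EM can need $\gamma^{-\Omega(1)}$ rounds even with the best fixed weights in hindsight.

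## 1 Introduction

A reasoning model receives a prompt and writes a rationale that ends in an answer. A verifier then accepts or rejects the answer. Since no reference rationale is supplied, the rationale is a latent variable. Iterative rejection sampling fine-tuning (RAFT; Dong et al., 2023) is the corresponding EM algorithm (Singh et al., 2023). It repeats two steps:

1. **E-step:** sample responses from the current model and keep the accepted ones.
2. **M-step:** fit the model to the kept responses by maximum likelihood.

Yao et al. (2025) argue that treating all prompts alike is the main inefficiency of this loop. Their method, gradient variance minimization (GVM), gives more rollouts to prompts with low acceptance rates and large gradients, and they report a 2–4× speedup. Their theorems are descent inequalities with a variance term. These do not say whether training reaches a correct reasoner, and they do not separate dynamic from static allocation in convergence time.

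We settle both questions for separable log-linear policies with an accurate M-step. An allocation has two parts: the number of rollouts a prompt receives in the E-step, and the weight it receives in the M-step. The two play very different roles. Our contributions are as follows.

1. **With equal weights, variance is not the bottleneck.** EM reaches error $\epsilon$ in $O(1/(\gamma\epsilon))$ rounds with one rollout per prompt per round (Theorem 1). No allocation of rollouts improves the worst-case dependence on $\gamma$ (Theorem 4).
2. **Dynamic weights make the dependence logarithmic.** If the accepted scores within each prompt differ by at most a known factor $\rho$, then $O(\rho\log(2/\gamma)/\epsilon)$ rounds suffice, again with one rollout per prompt (Theorem 2). Our main result removes this condition. With an archive and enough rollouts per round, $O(m^3\log(e/\gamma)/\epsilon)$ rounds suffice on every separable instance (Theorem 3).
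3. **Simpler remedies fail.** For exact on-policy EM, the best fixed weights can need $\Omega(\gamma^{-1/7})$ rounds (Theorem 5), and dropping solved prompts can cycle forever (Proposition 1).
4. **After reweighting, variance governs the cost.** For fixed $m$ and $\epsilon$, our method uses $O(\kappa\log(e/\gamma))$ rollouts after initialization. Every method that returns a policy in the class needs $\Omega(\kappa)$ in the worst case (Theorem 6).

### 1.1 Related Work

**Allocation across prompts.** Nguyen et al. (2026) develop variance-based allocation further. Reinforce-Ada (Xiong et al., 2025) and MaxRL (Tajwar et al., 2026) relate difficulty-dependent sampling and weighting to nonlinear objectives. DAPO (Yu et al., 2025) discards groups whose rewards are all equal. Closest in spirit is the autocurriculum of Rajaraman et al. (2026), which uses boosting to save teacher traces or reference-model samples. It returns an ensemble, and its RL guarantee assumes coverage of a deterministic target policy. We return a single policy, allow many accepted responses, and obtain a gain in the margin.

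**Convergence of EM.** General rates for exponential families concern stationarity or local convergence (Karimi et al., 2019; Kunstner et al., 2021). Reward-weighted regression converges globally with unrestricted policies (Štrupl et al., 2022), and Wang et al. (2026) study finitely many gradient steps per stage. Our difficulty is interference between prompts that share parameters. We rely on the classical fact that an exponential-family M-step matches moments.

**Policy gradient under separability.** For one prompt, Mei et al. (2023) prove asymptotic convergence when the features preserve the reward order and satisfy a non-domination condition. Mousavi-Hosseini and Erdogdu (2026) obtain $\tilde O(1/(\gamma^2\epsilon))$ iterations for token-level linear models with a unique correct response and fresh prompts. That rate is minimax in their setting, which differs from ours. We know of no earlier dimension-free guarantee for rejection-sampling EM, with many accepted responses, that is logarithmic in the margin.

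**Ideas that we borrow.** Keeping a stored rationale when a new one is rejected comes from TRICE (Phan, Hoffman, et al., 2023). Averaging past E-steps goes back to Delyon et al. (1999), and Shen et al. (2026) find empirically that replaying successes reduces forgetting. Multiplicative reweighting is standard (Clarkson, 1995; Freund and Schapire, 1997). Theorem 1 is a perceptron argument (Novikoff, 1962) applied to moments. The product potential in Theorem 3 is in the spirit of rescaling algorithms for linear programming (Dunagan and Vempala, 2008; Chubanov, 2015).

## 2 Problem Formulation and EM Framework

There are $m$ prompts $x_1,\dots,x_m$. Each has a finite set of responses $y$, consisting of a rationale and its answer. The verifier accepts a nonempty subset $C_i$. Given a base model $\pi_0>0$ and features $\phi_i(y)\in\mathbb R^d$, the policy is

$$\pi_\theta(y\mid x_i)\propto\pi_0(y\mid x_i)\exp\langle\theta,\phi_i(y)\rangle .$$

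The loss $-\ln\pi_\theta(y\mid x_i)$ is smooth and convex, as in Theorem 2 of Yao et al. (2025). The marginal loss $-\ln\pi_\theta(C_i\mid x_i)$ need not be convex. We write

$$p_i(\theta)=\pi_\theta(C_i\mid x_i),\qquad f_i(\theta)=1-p_i(\theta),\qquad \mathrm{err}(\theta)=\frac1m\sum_if_i(\theta).$$

**Assumption 1 (Separability).** There are $\gamma\in(0,1]$, $u\in\mathbb R^d$ and thresholds $c_i$ such that the score $Z_i(y)=\langle u,\phi_i(y)\rangle-c_i$ lies in $[\gamma,1]$ for $y\in C_i$ and is at most $-\gamma$ otherwise.

This assumption holds throughout. The learner never observes the scores. The assumption involves no norm, and it follows, up to a constant factor in $\gamma$, from the usual Euclidean margin condition on bounded features.

**Weighted EM.** Start from $\theta_0=0$. Round $t\ge1$ has weights $w_{i,t}\ge0$ and target distributions $\nu_{i,t}$ on $C_i$. Put $W_t=\sum_iw_{i,t}>0$. The M-step chooses $\theta_t$ to approximately minimize the convex function

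$$\mathcal J_t(\theta)=-\frac1{W_t}\sum_iw_{i,t}\,\mathbb E_{y\sim\nu_{i,t}}\ln\pi_\theta(y\mid x_i).$$

Write $\pi_t(Z_i)$ and $\nu_{i,t}(Z_i)$ for the means of $Z_i$ under $\pi_{\theta_t}(\cdot\mid x_i)$ and $\nu_{i,t}$. We assume that every M-step is *$\tau$-accurate*, for some $\tau\in[0,1/2]$:

$$\Big|\sum_iw_{i,t}\big(\pi_t(Z_i)-\nu_{i,t}(Z_i)\big)\Big|\le\tau\gamma W_t. \tag{1}$$

The left side equals $W_t|\langle u,\nabla\mathcal J_t(\theta_t)\rangle|$, so $\|\nabla\mathcal J_t(\theta_t)\|\le\tau\gamma/\|u\|$ suffices. Such a point exists for every $\tau>0$, because $\mathcal J_t$ is smooth and bounded below.

Let $\mathbb E_t$ condition on everything up to and including $\theta_t$. We call an E-step *faithful* if

$$\mathbb E_t\,\nu_{i,t+1}(y)\ge\pi_{\theta_t}(y\mid x_i)\quad\text{for all }i\text{ and }y\in C_i.$$

The exact posterior $Q_i(\theta_t)=\pi_{\theta_t}(\cdot\mid x_i,C_i)$ is faithful. So is the empirical distribution of any fixed positive number of accepted samples.

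A third example is the *fill-in* E-step. Draw $n$ rollouts $y_{i1},\dots,y_{in}$ from $\pi_{\theta_t}(\cdot\mid x_i)$ for each prompt, all independently. Let $\hat f_{i,t}$ be the rejected fraction, and replace the rejected rollouts by a stored distribution $B_{i,t}$ on $C_i$:

$$\nu_{i,t+1}=\frac1n\sum_{j:\,y_{ij}\in C_i}\mathbf 1_{y_{ij}}+\hat f_{i,t}B_{i,t}. \tag{2}$$

Here $\mathbf 1_y$ is the point mass at $y$. To initialize $\nu_{i,1}$ and $B_{i,1}$, sample from $\pi_0$ until one response is accepted. This costs $\sum_i1/p_i(0)$ rollouts in expectation, and it is the only place where acceptance rates enter our bounds.

### 2.1 Notation

We use $a_{i,t}=\nu_{i,t}(Z_i)\in[\gamma,1]$, $M_t=\sum_iw_{i,t}a_{i,t}$, $\underline z_i=\min_{C_i}Z_i$ and $Z^+=\max(Z,0)$. The *spread* of an instance is $\max_i(\max_{C_i}Z_i)/\underline z_i$. Its *moment ratio* is

$$\kappa=\sup_\theta\kappa(\theta),\qquad\kappa(\theta)=\max_i\frac{\mathbb E_{\pi_\theta}(Z_i^+)^2}{(\mathbb E_{\pi_\theta}|Z_i|)^2}.$$

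Both are at most $1/\gamma$. They measure different things. Scores uniform on $\{\pm\gamma,\pm2\gamma,\dots,\pm1\}$ have spread $1/\gamma$, but $\kappa(\theta)\le2$.

## 3 Acceleration by Dynamic Weight Allocation

### 3.1 Dynamic Weight Scheduling

**Progress in one round.** The M-step conserves the weighted mean score, and the E-step raises it.

**Lemma 1.** With a faithful E-step,

$$\mathbb E_t\sum_iw_{i,t}a_{i,t+1}\ \ge\ M_t-\tau\gamma W_t+\sum_iw_{i,t}(\underline z_i+\gamma)f_i(\theta_t).$$

*Proof.* The distribution $\mathbb E_t\nu_{i,t+1}$ is the restriction of $\pi_{\theta_t}(\cdot\mid x_i)$ to $C_i$, plus a nonnegative measure on $C_i$ of mass $f_i(\theta_t)$. Hence

$$\mathbb E_ta_{i,t+1}\ge\pi_t(Z_i^+)+\underline z_if_i(\theta_t)\ge\pi_t(Z_i)+(\gamma+\underline z_i)f_i(\theta_t).$$

Multiply by $w_{i,t}$, sum over $i$, and apply (1). ∎

**Why equal weights are slow.** A failing prompt may add only about $\gamma$ to the total score. The next M-step can absorb this gain by shifting a little probability between two accepted responses of a prompt that is already solved. This can go on for about $1/\gamma$ rounds.

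Raising the weights of failing prompts enlarges their contribution. But a lightly weighted prompt can then be pushed to responses of much lower score, which undoes its earlier progress. Algorithm 1 therefore also keeps an archive that forgets slowly.

> **Algorithm 1: Reweighted EM with an archive**
>
> **Input:** number of rounds $T$, rollouts per prompt $n$. Set $\eta=1/(8m^2)$.
>
> **Initialize:** $w_{i,1}=1$, and let $\nu_{i,1}=B_{i,1}$ be the point mass at one accepted response.
>
> **For** $t=1,\dots,T$:
> 1. **M-step.** Fit $\theta_t$ to the targets $\nu_{i,t}$ with weights $w_{i,t}$.
> 2. **E-step.** Draw $n$ rollouts per prompt and form $\nu_{i,t+1}$ by (2).
> 3. **Weights.** Set $w_{i,t+1}=w_{i,t}(1+\eta\hat f_{i,t})$.
> 4. **Archive.** With $\delta_t=\eta^2\max_j\hat f_{j,t}$, set $B_{i,t+1}=(B_{i,t}+\delta_t\nu_{i,t+1})/(1+\delta_t)$.
>
> **Output:** $\theta_t$ for a uniformly random $t\in\{1,\dots,T\}$.

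The algorithm fine-tunes only on accepted responses. Its schedule uses only rejection counts.

### 3.2 Theoretical Results

We bound the error summed over rounds. Dividing by $T$ gives the expected error of a uniformly random iterate. The proofs are in Appendix A.

**Theorem 1 (Rate with equal weights).** With $w_{i,t}\equiv1$ and any faithful E-step,

$$\sum_{t=1}^T\mathbb E\,\mathrm{err}(\theta_t)\le\frac1{2\gamma}+\frac{\tau T}2 .$$

**Theorem 2 (Rate with dynamic weights and bounded spread).** Suppose the spread is at most $\rho$. Use any faithful E-step, with $w_{i,1}=1$ and $w_{i,t+1}=w_{i,t}(1+\hat f_{i,t}/(2\rho))$, where $\hat f_{i,t}\in[0,1]$ and $\mathbb E_t\hat f_{i,t}=f_i(\theta_t)$. Then

$$\sum_{t=1}^T\mathbb E\,\mathrm{err}(\theta_t)\le3\rho\Big(\ln\frac2\gamma+\tau T\Big).$$

Neither bound has a variance term, and both apply to (2) with $n=1$. Theorem 2 says that differences of scale *between* prompts cost only a logarithm, for any $m$. However, one barely separated accepted response can make $\rho$ as large as $1/\gamma$. Our main theorem needs no bound on the spread.

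**Theorem 3 (Rate with dynamic weights on every separable instance).** Algorithm 1 satisfies, for every prompt $i$,

$$\sum_{t=1}^T\mathbb E f_i(\theta_t)\ \le\ 81m^3\ln\frac e\gamma+\frac{36m^2}{n}\sum_{t=1}^T\mathbb E\,\kappa(\theta_t)+9m^2\tau T .$$

In particular, its output has expected failure probability at most $\epsilon$ on every prompt if

$$T\ge\frac{243\,m^3\ln(e/\gamma)}\epsilon,\qquad n\ge\frac{108\,m^2\kappa}\epsilon,\qquad\tau\le\frac\epsilon{27m^2}.$$

**Why the rate is logarithmic.** If a prompt keeps failing, its weight grows exponentially, and so does the weighted score of the archives. A failure raises the weighted score of the targets $1/\eta$ times as much as it raises that of the archives. So, on average, some target has a far higher score than its own archive. We do not know which one, and therefore refresh all archives a little. The gain on that one archive outweighs the possible loss on all the others. Thus the product of the $m$ archive scores grows exponentially. It starts at no less than $\gamma^m$ and never exceeds $1$.

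**Other policy classes.** The proofs of Theorems 1–3 use the policy class only through (1). They hold for any model whose fine-tuning matches the weighted mean of one fixed separating score to that accuracy.

### 3.3 Implementation and Unseen Prompts

The archive is a weighted list of past accepted rollouts, so each M-step is ordinary weighted supervised fine-tuning. After initialization, Theorem 3 uses $O(m^6\kappa\ln(e/\gamma)/\epsilon^2)$ rollouts in total. We count rounds and rollouts, and do not count the work inside the convex M-step. In finite dimension the guarantee transfers to new prompts.

**Corollary 1.** Let the prompts be i.i.d. from a distribution on whose support Assumption 1 holds with a common $u$ and the moment ratio is at most $\kappa$. Let each prompt have at most $K\ge2$ responses. There is an absolute constant $C$ such that, with $m=\lceil Cd\ln K/\epsilon^2\rceil$ and the parameters of Theorem 3, the output has expected error at most $2\epsilon$ on a fresh prompt.

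For responses of bounded length over a fixed vocabulary, $\ln K$ is linear in the length.

## 4 Lower Bounds and Ablations

The proofs for this section are in Appendix B.

### 4.1 Allocating Rollouts Is Not Enough

**Theorem 4 (Bounded weight ratios).** For every $\gamma\le1/8$ there is an instance with $m=2$, $d=1$, spread $2$ and $\kappa\le2$ that has the following property. Suppose all E-steps are faithful, including the one at $\theta_0$. Suppose also that $w_{1,t}>0$ and $\mathbb E[w_{2,t}/w_{1,t}]\le R$ for all $t$, where $R\ge1$. Then

$$\mathbb E\,\mathrm{err}(\theta_t)\ge\frac1{16}\qquad\text{for all }t\le\frac1{48R\gamma}.$$

Let prompt $i$ receive $n_i\ge1$ fresh rollouts, and let $\mathcal D_i$ be the accepted ones. With the M-step solved as in (1), the case $R=1$ covers:

- uniform RAFT, where $n_1=n_2$ and $w_i=|\mathcal D_i|$;
- Algorithm 1 of Yao et al. (2025), where $w_i=1$ whenever $\mathcal D_i\neq\emptyset$, for any budgets;
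- their unbiased estimator, where $w_i=|\mathcal D_i|/(n_ip_i)$, for any budgets, including the oracle GVM budgets.

On this instance all of them need $\Omega(1/\gamma)$ rounds to reach a small constant error. Theorem 2 needs $O(\log(1/\gamma))$ rollouts in total.

### 4.2 Fixed Weights and Filtering

*Exact on-policy EM* takes $\nu_{i,t+1}=Q_i(\theta_t)$ and minimizes $\mathcal J_{t+1}$ exactly. The instance of Theorem 4 could be repaired by tuning one fixed weight. In general this is impossible.

**Theorem 5 (Best fixed weights in hindsight).** For every sufficiently large integer $N$ there is one instance with $m=d=2$ and $\gamma=N^{-7}/6$ such that, for every choice of fixed positive weights, exact on-policy EM has $\mathrm{err}(\theta_t)\ge1/12$ for all $t\le N$.

By Theorem 3, Algorithm 1 with large enough $n$ reaches any constant error on this instance in $O(\log N)$ rounds.

**Proposition 1.**

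(a) For every $\epsilon_0\in(0,1/3)$ there is an instance with $m=d=2$ and $\gamma=1/3$ on which exact on-policy EM, restricted in each round to the prompts with $f_i>\epsilon_0$, has error at least $1/6$ forever.

(b) For every $\gamma\le1/12$ there is an instance with $m=d=1$ on which exact M-steps, applied to any mixtures of earlier exact posteriors, give error at least $2/9$ for all $t\le\log_3(1/(4\gamma))$.

Part (b) shows that, with exact steps, weights and replay cannot remove the logarithm.

### 4.3 The Variance Term Is Necessary

**Theorem 6 (All algorithms).** Let $m\ge1$, let $k\ge16$ be even, and let $\gamma=1/(2k)$. There is a family of instances with $d=mk$, common $\phi$ and $\pi_0$, and $p_i(0)\ge1/2$, with the following property. Any algorithm that returns a policy $\pi_\theta$ with expected error at most $1/4$ on every member makes, on some member, at least

$$\frac m{24\gamma}\ \ge\ \frac{m\kappa}{24}$$

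verifier calls in expectation.

Together with Theorem 1, this shows that the minimax number of rollouts for error $1/4$ is $\Theta(m/\gamma)$, when the dimension is unrestricted and the base acceptance rates are at least $1/2$. The number of rounds can always be made logarithmic in $1/\gamma$. A logarithmic number of rollouts requires a further condition, such as bounded $\kappa$.

## 5 Conclusion and Discussion

For separable log-linear reasoners with an accurate M-step, dynamic allocation reduces the worst-case dependence of the number of rounds on the margin from $1/\gamma$ to $\log(1/\gamma)$. The gain comes from changing the prompt weights, which an unbiased estimator of the likelihood gradient is designed not to do. The training loss displayed for the practical method of Yao et al. (2025) has no factor $1/(n_ip_i)$, so there a larger budget also means a larger weight. Our results suggest that this may matter, but they do not show that it explains the reported speedups.

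The analysis has limits. It does not cover M-steps made of a few gradient updates, where variance reduction may well help. It covers token-wise normalized models only when they satisfy (1). The powers of $m$ in Theorem 3 are large, and we do not claim that they are optimal. We also leave open whether the archive is necessary when the spread is unbounded.

## Appendix A. Missing Proofs of the Upper Bounds

### Proof of Theorem 1

Lemma 1 and $\underline z_i\ge\gamma$ give

$$\mathbb EM_{t+1}\ge\mathbb EM_t-\tau\gamma m+2\gamma m\,\mathbb E\,\mathrm{err}(\theta_t).$$

Sum over $t$ and use $0\le M_t\le m$. ∎

### Proof of Theorem 2

Put $\eta=1/(2\rho)$, $\Phi_t=\sum_iw_{i,t}\underline z_i$ and $Y_t=\Phi_t-\eta M_t$. Since $M_t\le\rho\Phi_t$, we have $Y_t\ge\Phi_t/2\ge\eta M_t$.

Let $S_t=\sum_iw_{i,t}\underline z_if_i(\theta_t)$. Then $\mathbb E_t\Phi_{t+1}=\Phi_t+\eta S_t$. The weights never decrease and $\gamma W_t\le M_t$, so Lemma 1 gives $\mathbb E_tM_{t+1}\ge(1-\tau)M_t+S_t$. Hence

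$$\mathbb E_tY_{t+1}\le Y_t+\tau\eta M_t\le(1+\tau)Y_t .$$

As $Y_1\le m$, it follows that $\mathbb E\Phi_{T+1}\le2me^{\tau T}$.

For $s\in[0,1]$ we have $\ln(1+\eta s)\ge\eta s/(1+\eta)\ge s/(3\rho)$. The AM–GM inequality therefore gives

$$\ln\frac{\Phi_{T+1}}m\ge\ln\gamma+\frac1{3\rho}\sum_{t=1}^T\frac1m\sum_i\hat f_{i,t}.$$

Take expectations and apply Jensen's inequality to the left side. ∎

### Proof of Theorem 3

Let $L=\ln(1/\gamma)$, $F=\max_i\sum_{t\le T}\hat f_{i,t}$ and $b_{i,t}=B_{i,t}(Z_i)\in[\gamma,1]$. It suffices to bound $\mathbb EF$. Define

$$\Psi_t=\sum_iw_{i,t}b_{i,t},\qquad S_t=\sum_iw_{i,t}\hat f_{i,t}b_{i,t},\qquad X_t=\sum_i\frac{w_{i,t}}n\sum_{j=1}^nZ_i^+(y_{ij}),$$

$$v_t=\frac{\eta S_t}{\Psi_t},\qquad\Psi_t^+=\sum_iw_{i,t+1}b_{i,t}=(1+v_t)\Psi_t,\qquad V_t=\ln\Big(1+\frac{\delta_tM_{t+1}}{\Psi_t^+}\Big).$$

The update rules give

$$M_{t+1}\ge X_t+S_t,\qquad\Psi_{t+1}=\frac{\Psi_t^+e^{V_t}}{1+\delta_t}\le\Psi_t^+e^{V_t},\qquad0\le v_t\le\frac{\delta_t}\eta\le\eta\le\frac18. \tag{3}$$

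We will use $\ln(1+s)\ge8s/9$ for $0\le s\le1/8$.

**Step 1: failures force $\Psi$ to grow.** We have $\Psi_1\le m$ and $\Psi_{T+1}\ge\gamma\max_iw_{i,T+1}\ge\gamma e^{8\eta F/9}$. By (3),

$$\frac89\eta F\le L+\ln m+\sum_t(v_t+V_t). \tag{4}$$

**Step 2: the archive scores bound $\sum_tV_t$.** A ratio of positive sums is at most the largest ratio of their terms, so $M_{t+1}/\Psi_t^+\le\max_ia_{i,t+1}/b_{i,t}$. Thus

$$V_t\le\sum_i\ln\Big(1+\frac{\delta_ta_{i,t+1}}{b_{i,t}}\Big)=\sum_i\ln\frac{b_{i,t+1}}{b_{i,t}}+m\ln(1+\delta_t).$$

Summing over $t$ and using $\sum_t\delta_t\le\eta^2mF$ gives

$$\sum_tV_t\le mL+m^2\eta^2F. \tag{5}$$

**Step 3: $\sum_tV_t$ bounds $\sum_tv_t$.** On $[0,\infty)$ let $H(\xi)=\max(1-\xi,0)^2$. This function is nonincreasing and satisfies

$$H(\xi e^{-s})\le H(\xi)+\frac s2\quad(s\ge0),\qquad H(\xi)\ge1-2\min(\xi,1). \tag{6}$$

The first inequality holds because $|\xi H'(\xi)|\le1/2$. We follow $H$ through one round, along the quantities

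$$\xi_t=\frac{\eta M_t}{\Psi_t},\qquad\tilde\xi_t=\frac{\eta X_t}{\Psi_t},\qquad\xi_t^+=\frac{\eta M_{t+1}}{\Psi_t^+}.$$

*Sampling.* Let $\mu=\mathbb E_tX_t=\sum_iw_{i,t}\pi_t(Z_i^+)$. By (1) and $\gamma W_t\le M_t$,

$$\mu\ge\sum_iw_{i,t}\pi_t(Z_i)\ge(1-\tau)M_t>0.$$

Since $|Z|=2Z^+-Z$, this also gives $\sum_iw_{i,t}\pi_t(|Z_i|)\le2\mu$. By independence of the rollouts,

$$\mathrm{Var}_t(X_t)\le\frac1n\sum_iw_{i,t}^2\,\pi_t\big((Z_i^+)^2\big)\le\frac{\kappa(\theta_t)}n\sum_i\big(w_{i,t}\pi_t(|Z_i|)\big)^2\le\frac{4\kappa(\theta_t)}n\mu^2.$$

Put $c=\min(1,\eta\mu/\Psi_t)$. Then $\tilde\xi_t\ge cX_t/\mu$, so $H(\tilde\xi_t)\le(1-cX_t/\mu)^2$. Taking expectations,

$$\mathbb E_tH(\tilde\xi_t)\le(1-c)^2+\frac{4\kappa(\theta_t)}n.$$

Moreover $(1-c)^2=H(\eta\mu/\Psi_t)\le H((1-\tau)\xi_t)$, and $1-\tau\ge e^{-2\tau}$. By (6),

$$\mathbb E_tH(\tilde\xi_t)\le H(\xi_t)+\tau+\frac{4\kappa(\theta_t)}n. \tag{7}$$

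*Fill-in and reweighting.* By (3), $\xi_t^+\ge(\tilde\xi_t+v_t)/(1+v_t)$. Equivalently, $1-\xi_t^+\le(1-\tilde\xi_t)/(1+v_t)$. Together with (6), this yields

$$H(\tilde\xi_t)\ge(1+2v_t)H(\xi_t^+)\ge H(\xi_t^+)+2v_t-4v_t\min(\xi_t^+,1).$$

The last part of (3) gives

$$V_t=\ln\Big(1+\frac{\delta_t}{\eta}\xi_t^+\Big)\ge\ln\big(1+v_t\min(\xi_t^+,1)\big)\ge\frac89v_t\min(\xi_t^+,1).$$

Hence

$$H(\tilde\xi_t)\ge H(\xi_t^+)+2v_t-\frac92V_t. \tag{8}$$

*Archive update.* By (3), $\xi_{t+1}\ge\xi_t^+e^{-V_t}$. By (6),

$$H(\xi_{t+1})\le H(\xi_t^+)+\frac12V_t. \tag{9}$$

Let $\Xi=\sum_t\big(\tau+4\,\mathbb E\kappa(\theta_t)/n\big)$. Combine (7)–(9), sum over $t$, and use $0\le H\le1$:

$$2\,\mathbb E\sum_tv_t\le1+\Xi+5\,\mathbb E\sum_tV_t. \tag{10}$$

**Step 4: conclusion.** Substituting (10) and (5) into (4) gives

$$\frac89\eta\,\mathbb EF\le L+\ln m+\frac{1+\Xi}2+\frac72\big(mL+m^2\eta^2\,\mathbb EF\big).$$

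We have $\frac72m^2\eta=\frac7{16}$ and $\frac89-\frac7{16}\ge\frac49$. Also $L+\ln m+\frac12+\frac72mL\le\frac92m(L+1)$. Since $F\le T$ is finite, we may rearrange:

$$\mathbb EF\le\frac9{4\eta}\Big(\frac92m(L+1)+\frac\Xi2\Big)=81m^3\ln\frac e\gamma+9m^2\,\Xi.\qquad∎$$

### Proof of Corollary 1

Attach to each prompt $x$ a vector $G$ of independent standard Gumbel variables, one per response. The maximizer of

$$\ln\pi_0(y\mid x)+\langle\theta,\phi(x,y)\rangle+G_y$$

has law $\pi_\theta(\cdot\mid x)$. Break ties in a fixed order, and let $I_\theta(x,G)$ indicate that the maximizer is rejected.

On $N\ge d$ pairs $(x,G)$, the values of $I_\theta$ are determined by the signs of at most $NK^2$ affine functions of $\theta$. These have at most $(2eNK^2/d)^d$ sign patterns. So the class $\{I_\theta\}$ has VC dimension $O(d\ln K)$.

For a class of VC dimension $D\ge1$, the expected uniform deviation of empirical means on $m$ samples is $O(\sqrt{D/m})$ (Vershynin, 2018, Theorem 8.3.23). By Jensen's inequality, averaging over the Gumbel variables cannot increase this expectation. Thus the expected supremum over $\theta$ of the gap between training and test error is $O(\sqrt{d\ln K/m})\le\epsilon$. Apply Theorem 3. ∎

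## Appendix B. Missing Proofs of the Lower Bounds

We identify responses with their features and give unnormalized base masses. Symbols introduced in a proof are local to it.

### Proof of Theorem 4

Prompt 1 has two accepted responses, $1/2$ and $1$, with masses $7$ and $1$. Prompt 2 has an accepted response $\gamma$ and a rejected response $-\gamma$, with equal masses. Take $Z_i=\phi_i$. The spread is $2$ and $\kappa\le2$.

Let $q_t=\pi_{\theta_t}(1\mid x_1)$, so that $q_0=1/8$. Prompt 1 never fails, so faithfulness forces $\mathbb E_{t-1}\nu_{1,t}(1)=q_{t-1}$. Since $\pi_t(Z_2)-\nu_{2,t}(Z_2)\ge-2\gamma$, inequality (1) with $\tau\le1/2$ gives

$$q_t\le\nu_{1,t}(1)+\gamma+5\gamma\,\frac{w_{2,t}}{w_{1,t}}.$$

Hence $\mathbb Eq_t\le1/8+6R\gamma t\le1/4$ in the stated range. By Markov's inequality, $q_t<1/2$ with probability at least $1/2$.

On that event $e^{\theta_t/2}<7$, so $e^{2\gamma\theta_t}<7^{4\gamma}<3$. Then $f_2(\theta_t)=1/(1+e^{2\gamma\theta_t})>1/4$, and $\mathrm{err}(\theta_t)>1/8$. ∎

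### Proof of Theorem 5

Let $\alpha=N^{-3}$, $\beta=N^{-4}$, $\lambda=N^{-10}$ and $\zeta=e^{-5N}$. All estimates below hold once $N$ exceeds an absolute constant. The instance is:

| Prompt | Accepted responses (mass) | Rejected response (mass) |
|---|---|---|
| 1 | the four points of $\{0,1\}\times\{0,\beta\}$ (1 each) | $(2,-\beta)$ ($\lambda$) |
| 2 | $(\alpha,0)$ (1), $(1,0)$ ($\lambda$), $(0,1)$ ($\zeta$) | $(0,0)$ (1) |

Assumption 1 holds with $u=(\beta/3,1)$, $c_1=-\beta/6$ and $c_2=\gamma=\alpha\beta/6$.

The idea is that a heavy prompt 1 blocks progress in the first coordinate. If prompt 1 is light, that progress makes it fail, and prompt 2 then blocks its repair in the second coordinate.

**Notation.** Write $\theta=(s,r)$ and $\omega=w_1/w_2$, and let $\sigma$ be the logistic function. The posterior feature mean of prompt 1 is $(q,\beta k)$, where $q=\sigma(s)$ and $k=\sigma(\beta r)$. Denote that of prompt 2 by $(\chi,g)$. Put

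$$f=f_1,\qquad p=p_2,\qquad h=\lambda e^s,\qquad D=1+e^{\alpha s}+h+\zeta e^r.$$

Then

$$p\chi=\frac{\alpha e^{\alpha s}+h}D,\qquad pg=\frac{\zeta e^r}D,\qquad\frac f{1-f}=\frac{hq}{e^{\beta r}(1+e^{\beta r})},\qquad e^{\alpha s}\le2\max(1,h).$$

Each posterior mean is interior to the convex hull of its prompt's features. So the M-step has a unique solution, and that solution matches moments. Marking the next iterate by a prime,

$$p'\chi'+\omega\big[q'+f'(2-q')\big]=\chi+\omega q,\qquad p'g'+\omega\beta\big[k'-f'(1+k')\big]=g+\omega\beta k.$$

Consequently,

$$\chi+\omega q-2\omega f'\le p'\chi'+\omega q'\le\chi+\omega q, \tag{11}$$

$$g+\omega\beta k\le p'g'+\omega\beta k'\le g+\omega\beta k+2\omega\beta f'. \tag{12}$$

**Step 1: $g\le1/4$ implies $\mathrm{err}\ge1/12$.** If $h\le1$, the unnormalized accepted mass of prompt 2 is at most $3/(1-g)\le4$. So $f_2\ge1/5$.

If $h>1$, then $q\ge1/2$ and $\zeta e^r\le(e^{\alpha s}+h)/3\le e^s$. Thus $r\le\ln h+10\ln N+5N$, and

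$$\frac f{1-f}\ge\frac14h^{1-2\beta}e^{-2\beta(10\ln N+5N)}\ge\frac15 .$$

So $f_1\ge1/6$. It remains to prove that $g_t\le1/4$ for all $t\le N$.

**Step 2: $r_t\ge-\ln3$ and $f_t\le2h_t$ for all $t$.** By (12), the quantity $pg+\omega\beta k$ is nondecreasing in $t$. So either $k_t\ge1/2$, or $\zeta e^{r_t}\ge p_tg_t\ge p_0g_0\ge\zeta/3$. Both cases give $r_t\ge-\ln3$. The formula for $f/(1-f)$ then gives $f_t\le2h_t$.

**Step 3: the first phase.** Let $t_0$ be the first $t$ with $s_t>4\ln N$, possibly infinite. Consider $t<t_0$ with $t\le N$. Then $h_t\le N^{-6}$ and $f_t\le2N^{-6}$. Summing the left inequality of (11) gives

$$p_t\chi_t+\omega q_t\ge p_0\chi_0+\omega\big(\tfrac12-4N^{-5}\big).$$

So either $q_t\ge\frac12-4N^{-5}$, or $\alpha e^{\alpha s_t}+N^{-6}\ge p_0\chi_0\ge\alpha/3$. In both cases $e^{\alpha s_t}\ge1/4$. It follows that

$$g_t\le4\zeta e^{r_t},\qquad\chi_t\le\alpha+4N^{-6}\le2\alpha.$$

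We show by induction that $r_t\le3t$ in this range. By (12), each step has $p'g'\le g$ or $k'\le k+2f'$.

- In the first case, $\zeta e^{r'}/(3+\zeta e^{r'})\le p'g'\le g\le1/4$. Hence $\zeta e^{r'}\le4g\le16\zeta e^r$.
- In the second case, $k'\le k+4N^{-6}$. But $\sigma(\beta(r+3))\ge k+\beta/2$, because $\sigma$ has derivative at least $1/6$ on $[-1,1]$.

Either way $r'\le r+3$. Therefore $g_t\le4e^{-2N}$ in this range, and we are done if $t_0>N$.

Suppose instead that $t_0\le N$. The right inequality of (11) gives $\omega(q_{t_0}-1/2)\le2\alpha N$. Since $q_{t_0}\ge3/4$, we obtain $\omega\le8N^{-2}$.

**Step 4: the second phase.** Let $\ell=\chi-\omega(1-q)\le1$ and $z=g+\omega\beta k\ge g$. From (11) and (12),

$$p'\ell'\ge\ell-2\omega f',\qquad p'z'\le z+2\omega\beta. \tag{13}$$

At time $t_0$ we have $p\ge1/2$, so $z_{t_0}\le2(4e^{-2N}+3\omega\beta)\le49N^{-6}$. Also $\ell_{t_0}\ge\alpha(1-g_{t_0})-8N^{-6}\ge\alpha/2$.

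We claim that $f'\le32\ell$ whenever $\ell\ge\alpha/4$ and $z\le1/4$. If $s'\le4\ln N$, then $f'\le2N^{-6}\le\ell$. Otherwise (11) gives

$$p'\chi'\le\ell+\omega(1-q')\le\ell+8N^{-6}\le2\ell.$$

By (13) we have $p'g'\le1/2$, so $D'\le2(1+e^{\alpha s'}+h')\le8\max(1,h')$. With Step 2,

$$p'\chi'\ge\frac{h'}{D'}\ge\frac{\min(1,h')}8\ge\frac{f'}{16}.$$

This proves the claim. Under the same two conditions, (13) now gives

$$\ell'\ge(1-64\omega)\ell,\qquad\frac{z'}{\ell'}\le\frac{z/\ell+64N^{-3}}{1-64\omega}.$$

Since $(1-64\omega)^N\ge1/2$, induction over $t_0\le t\le N$ yields

$$\ell_t\ge\frac\alpha4,\qquad g_t\le z_t\le\frac{z_t}{\ell_t}\le2\big(98N^{-3}+64N^{-2}\big)\le\frac14.$$

Step 1 completes the proof. ∎

### Proof of Proposition 1

(a) Let $\lambda=\min(1/4,\sqrt{\epsilon_0})$, $a=\lambda^2$ and $b=a(1-\lambda)/(1+3a\lambda)$. Each prompt has four responses, of which only the last is rejected:

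- Prompt 1 has $(0,0),(1,-1),(0,-1),(-1,2)$, with masses $(1,a,a,b)$.
- Prompt 2 has $(0,0),(1,1),(0,1),(-1,-2)$, with masses $(1,a\lambda,a\lambda,b/\lambda^2)$.

Assumption 1 holds with $u=(2/3,0)$, $c_i=-1/3$ and $\gamma=1/3$.

At $\theta_0=0$ we have $f_1\le b\le\epsilon_0$. The odds of failure on prompt 2 are

$$\frac{1-\lambda}{(1+3\lambda^3)(1+2\lambda^3)}\ge\frac12,$$

so $f_2\ge1/3$. Hence only prompt 2 is trained.

At $\theta^*=(0,\ln(1/\lambda))$ the two mass vectors are exchanged. By the choice of $b$,

$$\frac{a-b}{1+2a+b}\,(1,2)=\frac{a\lambda}{1+2a\lambda}\,(1,2).$$

The left side is the feature mean of prompt 2 at $\theta^*$, and the right side is its posterior mean at $\theta_0$. By strict convexity, $\theta_1=\theta^*$. By symmetry, $\theta_2=\theta_0$. The error is at least $1/6$ at both points.

(b) Take responses $-\gamma,\gamma,1$ with masses $1,1,\gamma$, reject the first, and let $Z=\phi$. The error at $\theta_0$ is $1/(2+\gamma)\ge2/9$. Let $A_t$ be the posterior mean score at $\theta_t$, so that $\gamma\le A_0\le2\gamma$.

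Every target has mean at least $\gamma>\pi_0(Z)$. So for $t\ge1$ we have $\theta_t>0$ and $p_1(\theta_t)\ge1/2$. Moment matching gives $\pi_t(Z)\le\max_{s<t}A_s$, and hence

$$A_t=\frac{\pi_t(Z)+\gamma f_1(\theta_t)}{p_1(\theta_t)}\le3\max_{s<t}A_s.$$

In the stated range, therefore, $\pi_t(Z)\le\gamma3^t\le1/4$. The response $1$ then has probability at most $1/4+\gamma\le1/3$. This implies $\gamma e^{\theta_t}\le e^{\gamma\theta_t}$, so

$$2\gamma\theta_t\le\frac{2\gamma\ln(1/\gamma)}{1-\gamma}\le\ln2.$$

The rejected response thus carries at least a third of the remaining probability, which gives $f_1(\theta_t)\ge2/9$. ∎

### Proof of Theorem 6

Give each prompt its own block of $k$ coordinates. It has a response $y_0$ with feature $0$ and base probability $1/2$. It also has responses $y_1,\dots,y_k$, where $y_j$ has feature $e_j-\frac1k(1,\dots,1)$ and base probability $1/(2k)$.

On prompt $i$ the verifier accepts $y_0$ and $y_{J_i}$, where the indices $J_i$ are independent and uniform. Assumption 1 holds with $u$ equal to $e_{J_i}$ on block $i$ and $c_i=-1/(2k)$. The features of $y_1,\dots,y_k$ average to zero, so Jensen's inequality gives $\pi_\theta(y_0\mid x_i)\le1/2$ for every $\theta$.

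We may assume that the algorithm never queries $y_0$ and never repeats a query. Let $U$ be its expected number of queries under this prior. Call prompt $i$ *exposed* if one of the first $k/2$ queries on it finds $y_{J_i}$, or if it receives more than $k/2$ queries.

Each of the first $k/2$ queries on a prompt succeeds with conditional probability at most $2/k$. The expected number of prompts with more than $k/2$ queries is at most $2U/k$. So the expected number of exposed prompts is at most $4U/k$.

Given the transcript and the algorithm's randomness, the index of an unexposed prompt is uniform on at least $k/2$ values. The conditional expected failure probability on that prompt is thus at least $1/2-2/k\ge3/8$. Therefore

$$\frac14\ge\mathbb E\,\mathrm{err}\ge\frac38\Big(1-\frac{4U}{mk}\Big),$$

which gives $U\ge mk/12=m/(24\gamma)$. Some member of the family attains at least this average, and every member has $\kappa\le1/\gamma$. ∎
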